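\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\tr}{tr}

\allowdisplaybreaks[4]

\title[Spectral fluctuations of random compressions]{The order of the
spectral fluctuations of a random compression of a self-adjoint operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

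\begin{document}

\begin{abstract}
Compress a self-adjoint operator $T$ on a real or complex
$n$-dimensional Hilbert space to a uniformly random subspace of
dimension $k<n$. For every $T$, $k$ and $n$, we determine up to
absolute constants the expected Kantorovich--Rubinstein distance
between the spectral distribution of the compression and its mean. It
is $1/k$ times a logarithmically weighted length of the set on which
the free compression of $T$ has positive density. For operators of
spectral diameter one, the worst case is of order
$\sqrt{\log(1+\min\{k,n-k\})/(kn)}$. This improves the upper bounds
$(kn)^{-2/7}$ and $(kn)^{-1/3}$ of E.~Meckes and M.~Meckes. The proof
uses a martingale indexed by a random flag, together with maximal
inequalities for Cauchy integrals.
\end{abstract}

\maketitle

\section{Introduction}\label{S:intro}

Let $T$ be a self-adjoint operator on a real or complex Hilbert space
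$\cH$ of dimension $n$, with eigenvalues
$\lambda_1\ge\dots\ge\lambda_n$ and spectral distribution
$\mu_T=\frac1n\sum_i\delta_{\lambda_i}$. For a subspace $E$ with
orthogonal projection $\pi_E$, write $T_E=\pi_ET|_E$ for the
\emph{compression} of $T$ to $E$, and $\mu_E$ for the spectral
distribution of $T_E$. E.~Meckes and M.~Meckes \cite{MM11} showed that
if $E$ is uniformly distributed among the subspaces of dimension $k$,
then $\mu_E$ is close to its mean in the Kantorovich--Rubinstein
distance
\[
d_1(\mu,\mu')=\int_\R|\mu(x,\infty)-\mu'(x,\infty)|\,dx .
\]

The theorem below gives the order of this distance for each individual
operator. Throughout,
\[
\ell=n-k,\qquad m=\frac{k\ell}{n},
\]
and $A\asymp B$ means that $A\lesssim B\lesssim A$, where $\lesssim$
is inequality up to an absolute constant. The remaining notation
follows the statement.

\begin{thm}\label{T:main}
Let $T$ be a non-scalar self-adjoint operator on $\cH$, let
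$1\le k<n$, and let $E$ be a uniformly random $k$-dimensional subspace
of $\cH$. Let $\mu=\E\mu_E$, and let $\nu$ be the free compression of
$\mu_T$. Then
\begin{equation}\label{E:mean}
\E d_1(\mu_E,\mu)\asymp\E d_1(\mu_E,\nu)\asymp
\frac1k\int_\Sigma\sqrt{\log\bigl(2+m\sin^2\theta(x)\bigr)}\,dx .
\end{equation}
Moreover, for an absolute constant $c>0$ and all $t>0$,
\begin{equation}\label{E:tail}
\Prob\bigl[|d_1(\mu_E,\mu)-\E d_1(\mu_E,\mu)|\ge t\bigr]
\le2\exp\left[-c\min\left\{\frac{kn^2t^2}{\ell\sigma^2},
\frac{knt}{\rho}\right\}\right].
\end{equation}
\end{thm}

Here $\rho=\rho(T)=\frac12(\lambda_1-\lambda_n)$, and
$\sigma\le\rho$ is the standard deviation of $\mu_T$. The set $\Sigma$
consists of the real $x$ for which the equation
\begin{equation}\label{E:saddle}
\sum_{i=1}^n\frac1{w-\lambda_i}=\frac{n-k}{w-x}
\end{equation}
has a solution with $\Im w>0$. That solution is unique, and
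$\theta(x)=\arg(w-x)$. The \emph{free compression} $\nu$ is the image
of the free convolution power $\mu_T^{\boxplus n/k}$ under
$t\mapsto kt/n$; see \cite{NS} and Section~\ref{S:free}. Up to finitely
many points, $\Sigma$ is the set where $\nu$ has positive density, and
$-\theta$ is the boundary argument of the Cauchy transform of $\nu$.

In particular, $k\,\E d_1(\mu_E,\mu)$ lies between constant multiples
of $|\Sigma|$ and $|\Sigma|\sqrt{\log(2+m)}$, where $|\Sigma|$ is the
Lebesgue measure of $\Sigma$. Estimating the integral in
\eqref{E:mean} gives the following explicit results.

\begin{cor}\label{T:cor}
In the setting of Theorem~\ref{T:main}, the following hold.
\begin{enumerate}
\item[(a)] For every $T$,
\[
\E d_1(\mu_E,\mu)\lesssim
\frac{\rho+\sigma\sqrt{\ell/k}}{n}\sqrt{\log(2+m)} .
\]
\item[(b)] If $T$ is an orthogonal projection of rank $r$, then
\[
\E d_1(\mu_E,\mu)\asymp\frac1{n^2}
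\sqrt{\frac{\ell\,r(n-r)}{k}\log\bigl(1+\min\{k,\ell,r,n-r\}\bigr)} .
\]
\item[(c)] For all $1\le k<n$,
\[
\sup_{\rho(T)=1}\E d_1(\mu_E,\mu)\asymp\sqrt{\frac{\log(2+m)}{kn}} .
\]
\end{enumerate}
\end{cor}

The bound on $\E d_1(\mu_E,\mu)$ in \cite{MM11} is at best of order
$\rho\,(kn)^{-2/7}$. The same authors later obtained
$\rho\,(kn)^{-1/3}$ \cite{MM13,MM17}. Both proofs use entropy bounds
and give upper estimates only. We instead remove one dimension at a
time and follow the logarithm of the characteristic polynomial.
Section~\ref{S:discussion} compares the results and describes the
earlier work on which the method draws.

\section{Proof of Theorem~\ref{T:main}}\label{S:proof}

Let $\beta=1$ in the real case and $\beta=2$ in the complex case. Let
$\cH=E_n\supset E_{n-1}\supset\dots\supset E_k=E$ be a uniformly random
flag. For $w$ in the upper half-plane $\C_+$, put
\[
L_j(w)=j\int\log(w-t)\,d\mu_{E_j}(t),\qquad g_j=L_j',\qquad
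F_j(w)=\frac j{g_j(w)}=w+h_j(w).
\]
All logarithms are principal. We have the Nevanlinna representation
\begin{equation}\label{E:nev}
h_j(w)=-\frac{\tr T_{E_j}}{j}+\int\frac{d\chi_j(t)}{t-w},
\end{equation}
where $\chi_j$ is a positive measure on the zeros of $g_j$ whose mass
is the variance of $\mu_{E_j}$. The objects with index $n$ are
deterministic.

Set $N(x)=k\mu_E(x,\infty)$, $N^0(x)=k\nu(x,\infty)$ and
$W(x)=\E|N(x)-\E N(x)|$. Let $M=m\sin^2\theta$ on $\Sigma$ and $M=0$
elsewhere. Since $W\le2\E|N-N^0|$, the estimate \eqref{E:mean} will
follow from
\begin{equation}\label{E:goal}
\int_\R\E|N-N^0|\,dx\lesssim\int_\Sigma\sqrt{\log(2+M)}\,dx
\lesssim\int_\R W\,dx .
\end{equation}

We use some classical maximal inequalities
\cite[Chapters I and III]{Garnett}. The Hardy--Littlewood maximal
operator $f\mapsto f^*$ is bounded on $L^2$ and of weak type $(1,1)$.
The Poisson integral satisfies $P_{x+i\eta}f\le f^*(x)$. Finally, for
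a finite signed measure $\lambda$ and $s>0$,
\begin{equation}\label{E:weak}
\left|\left\{x:\sup_{\eta>0}\left|\int\frac{d\lambda(t)}{t-x-i\eta}
\right|>s\right\}\right|\lesssim\frac{\|\lambda\|}{s}.
\end{equation}

\subsection{The free compression}\label{S:free}

For $k\le j\le n$, let $\nu_j$ be the free compression with $j$ in
place of $k$, and set $L_j^0(w)=j\int\log(w-t)\,d\nu_j(t)$,
$g_j^0=(L_j^0)'$, and
\[
\varphi_j(w)=w-\frac{n-j}{g_n(w)}=\frac jn\,w-\frac{n-j}n\,h_n(w).
\]
The subordination theorem of Belinschi and Bercovici \cite{BB04,BB05}
(see also \cite[Section 2 and Corollary 3.7]{Huang}) reads as follows
after rescaling. The function $\varphi_j$ maps
$\{w\in\C_+:\Im\varphi_j(w)>0\}$ conformally onto $\C_+$, its inverse
$\omega_j$ extends continuously to $\C_+\cup\R$, and
$g_j^0=g_n\circ\omega_j$. The measure $\nu_j$ has compact support.

Write $\omega=\omega_k$. By \eqref{E:nev},
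\begin{equation}\label{E:Imphi}
\frac{\Im\varphi_k(w)}{\Im w}
=\frac kn-\frac\ell n\int\frac{d\chi_n(t)}{|t-w|^2},
\end{equation}
which is strictly increasing in $\Im w$. Equation \eqref{E:saddle} says
that $\varphi_k(w)=x$. The points directly above a solution
$w\in\C_+$ therefore lie in $\omega(\C_+)$, and continuity gives
$w=\omega(x)$. Thus $\Sigma=\{x:\Im\omega(x)>0\}$. This set is open and
semialgebraic, hence a finite union of intervals. It satisfies
\begin{equation}\label{E:width}
|\Sigma|\le\frac{2k\rho+4\sigma\sqrt{k\ell}}{n}.
\end{equation}
Indeed, assume $\tr T=0$ and let $w=\omega(x)$ with $x\in\Sigma$. The
integral in \eqref{E:Imphi} equals $k/\ell$. Hence
$|h_n(w)|\le\sigma\sqrt{k/\ell}$, and $|w-t|\le\sigma\sqrt{\ell/k}$ for
some $t\in[\lambda_n,\lambda_1]$. It follows that
$|x-kt/n|\le2\sigma\sqrt{k\ell}/n$.

For $z=x+i\eta\in\C_+$, write $g=g_k^0(z)$. Then
\begin{equation}\label{E:conserved}
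L_k^0(z)-k\log(k/g)=L_n(\omega(z))-n\log(n/g),
\end{equation}
because both sides vanish at infinity and, as $\omega(z)=z+\ell/g$,
they have the same derivative. Define
\[
a(z)=\frac kn\,\omega(z)-z=\frac\ell n\,h_n(\omega(z))
=\frac mg-\frac\ell n\,z,\qquad J(x)=\sup_{\eta>0}|a'(x+i\eta)|,
\]
and, with $y=\Im h_n(\omega(z))$,
\[
K(z)=\eta|\Im g|,\qquad \widetilde K(z)=\frac{y\eta|g|^2}{k},\qquad
V(z)=\log\frac{k\Im\omega(z)}{n\eta}
=\log\Bigl(1+\frac{\Im a(z)}\eta\Bigr).
\]
Informally, $K(z)$ counts the eigenvalues near $z$, and $V(z)$ is the
order of the variance of $L_k(z)$. Since $\Im(k/g)=\eta+y$, we have
$\widetilde K\le K$.

The function $a$ is continuous on $\C_+\cup\R$ and analytic at
infinity, so it is the Poisson integral of its boundary values. Hence
$V(x+i\eta)$ decreases in $\eta$, and for $x\in\Sigma$ it takes every
positive value. The function $K(x+i\eta)$ increases continuously from
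$k\nu(\{x\})$ to $k$.

\begin{lemma}\label{T:free}
Let $z=x+i\eta\in\C_+$.
\begin{enumerate}
\item[(a)] $N^0$ is integer valued almost everywhere outside $\Sigma$.
\item[(b)] The total variation of $\Re a$ on $\R$ is at most
$|\Sigma|$. Furthermore, $|\{J>s\}|\lesssim|\Sigma|/s$ for $s>0$, and
$\int_{\R\setminus\Sigma}\sup_\eta V(x+i\eta)\,dx\le|\Sigma|$.
\item[(c)] If $e^{V(z)}\ge5+4J(x)$, then $M(x)\asymp e^{V(z)}K(z)$.
\item[(d)] For every $C_1$ there are $\eps_0,\kappa>0$ such that if
$x\in\Sigma$, $J(x)\le C_1$ and $1/k\le V(z)\le\eps_0$, then
$\widetilde K(z)\ge\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose $x\notin\Sigma$ is neither an eigenvalue of $T$ nor an atom
of $\nu$. From $\omega(x)=x+\ell/g_n(\omega(x))$ we see that the real
number $\omega(x)$ is neither a pole nor a zero of $g_n$. Now take
imaginary parts in \eqref{E:conserved} and let $z\to x$.

(b) By \eqref{E:Imphi}, $|h_n'(\omega(z))|<k/\ell$. Therefore
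\begin{equation}\label{E:aprime}
\Re\bigl(1+a'(z)\bigr)
=\Re\frac1{1-(\ell/k)h_n'(\omega(z))}>\frac12,
\end{equation}
and the continuous function $\Re a(x)+x/2$ is nondecreasing on $\R$.
Outside $\overline\Sigma$, the function $a$ is real and
\[
a'(x)=\frac1\pi\int\frac{\Im a(t)}{(t-x)^2}\,dt
\ge\frac{\Im a(x+i\eta)}\eta\ge V(x+i\eta)>0 .
\]
So the negative variation of $\Re a$ is at most $|\Sigma|/2$. It equals
the positive variation, since $a$ has the same limit at $\pm\infty$.
This proves the first and last assertions. The second follows from
\eqref{E:weak} and $a'(z)=\frac1{\pi i}\int(t-z)^{-1}\,d\Re a(t)$.

(c) Let $B(z)=m/g=\ell z/n+a(z)$. The hypothesis gives
$|B(z)-B(x)|\le(1+J(x))\eta\le\frac14\Im a(z)$. Hence
$\Im B(x)\asymp\Im B(z)\asymp e^{V(z)}\eta$ and $|B(x)|\asymp|B(z)|$.
In particular $x\in\Sigma$. It remains to note that
$M(x)=m(\Im B(x))^2/|B(x)|^2$ and $K(z)=m\eta\Im B(z)/|B(z)|^2$.

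(d) Let $b_i=\Im\omega(z)/(\omega(z)-\lambda_i)$, let $b$ be the
average of the $b_i$, and let $S=\sum_i|b_i-b|^2$. Define $b_i',b',S'$
in the same way with $\omega(x)-\lambda_i$ in the denominators. Direct
computation gives $S=e^{V}\widetilde K$ and
\begin{equation}\label{E:ratios}
\frac S{n|b|^2}=\frac{\Im h_n(\omega(z))}{\Im\omega(z)}
=\frac k\ell(1-e^{-V}),\qquad
\frac{S'}{n|b'|^2}=\frac{\Im h_n(\omega(x))}{\Im\omega(x)}=\frac k\ell .
\end{equation}
Take $\eps_0\le1$. Since $kV\ge1$, the first identity shows that
$|b|^2\lesssim S$, and so $\max_i|b_i|\lesssim\sqrt S$. It also shows
that $S/n\le\sqrt S\,|b|$. Now $b_i'=b_i/(1+\zeta b_i)$, where
$\zeta=(\omega(x)-\omega(z))/\Im\omega(z)$ satisfies
$|\zeta|\le1+C_1$. Suppose $S$ is smaller than a suitable constant
depending on $C_1$. Then $S'\le2S$, and Taylor expansion about $b$
gives $|b'-b/(1+\zeta b)|\lesssim(1+C_1)S/n$, whence $|b'|\ge|b|/2$. By
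\eqref{E:ratios} this forces $1\le8(1-e^{-V})$, which is false when
$\eps_0=1/8$. Thus $S$, and with it $\widetilde K$, is bounded below.
\end{proof}

\subsection{A martingale along the flag}\label{S:flag}

In this subsection we fix $\kappa>0$ and a point $z=x+i\eta$ with
$K=K(z)\ge\kappa$, and write $V=V(z)$. Constants may depend on
$\kappa$, which will be absolute in every application.

Let $\E_j$ be the conditional expectation given $E_n,\dots,E_j$. Under
this conditioning, $E_{j-1}$ is the orthogonal complement in $E_j$ of a
uniform unit vector $e\in E_j$. By Cramer's rule,
$L_{j-1}-L_j=\log Q_j$, where
$Q_j(w)=\langle(w-T_{E_j})^{-1}e,e\rangle$. Thus
\begin{equation}\label{E:step}
L_{j-1}=L_j-\log F_j+\xi_j,\qquad \xi_j=\log(1+U_j),\qquad
U_j=F_jQ_j-1 .
\end{equation}
Since $F_j$ and $-Q_j$ map $\C_+$ into itself, the Schwarz--Pick lemma
gives
\begin{equation}\label{E:pick}
|F_j'(w)/F_j(w)|\le1/\Im w,\qquad|\xi_j'(w)|\le2/\Im w .
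\end{equation}
In an eigenbasis of $T_{E_j}$ we have $U_j(w)=\sum_ic_i|e_i|^2$ with
$\sum_ic_i=0$, and the vector $(|e_i|^2)$ has the Dirichlet
distribution with parameters $\beta/2$. Hence $\E_jU_j=0$ and, with
$\gamma_j=2/(\beta j+2)$,
\begin{equation}\label{E:cov}
\E_jU_j(w)U_j(w')=\gamma_j\frac{h_j(w)-h_j(w')}{w-w'}
=\gamma_j\int\frac{d\chi_j(t)}{(t-w)(t-w')}
\end{equation}
for nonreal $w,w'$. Writing $e$ as a normalized Gaussian vector, whose
length is independent of $e$, also gives
\begin{equation}\label{E:six}
\E_j|U_j(w)|^6\lesssim\Bigl(j^{-2}\sum_i|c_i|^2\Bigr)^3
\lesssim\bigl(\E_j|U_j(w)|^2\bigr)^3 .
\end{equation}

We evaluate these functions along a line on which $g_j^0$ is constant.
Let $g=g_k^0(z)$, $h=h_n(\omega(z))$, $y=\Im h$, and, for real
$j\in[k,n]$,
\[
z_j=\varphi_j(\omega(z))=\frac jg-h,\qquad\eta_j=\Im z_j .
\]
Then $z_k=z$, $z_n=\omega(z)$, and $g_j^0(z_j)=g$. Put
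\[
s_j=\frac1{\eta_j^2|g|^2},\qquad
v_j^0=\frac y{j\eta_j}=\frac d{dj}\log\frac{\eta_j}j,\qquad
q_j^0=\frac{h_n'(z_n)}{j\varphi_j'(z_n)}
=\frac d{dj}\log\frac{\varphi_j'(z_n)}j .
\]
The function $\eta_j$ is affine with slope $\Im(1/g)$, and
$v_j^0/s_j=y|g|^2\eta_j/j$ is increasing. Therefore
\begin{equation}\label{E:s}
\frac1j+v_j^0\le\sqrt{s_j}\le\frac1K,\qquad
\sum_{j=k+1}^ns_j\le\frac1K,\qquad
s_j\le\frac{v_j^0}{\widetilde K(z)} .
\end{equation}
The segment $[z_{j-1},z_j]$ has length $1/|g|\le\eta_{j-1}/\kappa$. For
any $w,w'$ on it and any $t\in\R$, the ratios $\Im w/\Im w'$,
$(w-t)/(w'-t)$ and, by \eqref{E:pick}, $F_j(w)/F_j(w')$ are
consequently $1+O(\sqrt{s_j})$ and have modulus $\asymp1$. We use this
without further comment.

We have $|h_n'(z_n)|\le y/\eta_n$, so
$\Re\varphi_j'(z_n)\ge\eta_j/\eta_n$ and $|q_j^0|\le v_j^0$. It follows
that $dq_j^0/dj=-q_j^0(q_j^0+2/j)=O(s_j)$. Also $v_j^0$ is bounded and
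decreasing. Comparing sums over $k<j\le n$ with integrals yields
\begin{equation}\label{E:sums}
\sum v_j^0\asymp V,\qquad V-C\le\sum v_j^0\le V,\qquad
\sum q_j^0=\log(1+a'(z))+O(1).
\end{equation}

The random counterparts of these quantities are
\[
v_j=\frac1j\int\frac{d\chi_j(t)}{|t-z_j|^2},\qquad
q_j=\frac{h_j'(z_j)}j,\qquad
p_j=\frac{\eta_j^2}j\int\frac{d\chi_j(t)}{|t-z_j|^4}
=\frac{v_j-\Re q_j}2 .
\]
Note that $|q_j|\le v_j$ and $0\le p_j\le v_j$. Define
\[
X_j=\eta_j\bigl(g_j(z_j)-g\bigr),\qquad
\tau=\max\bigl(\{k\}\cup\{j:|X_j|\ge K/2\}\bigr),\qquad
\cV=\sum_{j>\tau}v_j .
\]
Thus $X_n=0$, and $\tau$ is a stopping time as $j$ decreases. Let
$\cA=\{|X_\tau|<K/2\}$; on this event $\tau=k$.

If $j>\tau$, then $r_j=g_j(z_j)/g-1$ satisfies
$|r_j|=\sqrt{s_j}|X_j|\le1/2$. Since
$v_j+1/j=\eta_j^{-1}\Im(1/g_j(z_j))$, and the same identity holds for
$v_j^0$ and $g$, we obtain for $j>\tau$
\begin{equation}\label{E:v}
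\begin{gathered}
v_j\le2\sqrt{s_j},\qquad|v_j-v_j^0|\le2s_j|X_j|,\\
v_j=v_j^0-\Im\frac{X_j}{(\eta_jg)^2}+O(s_j|X_j|^2).
\end{gathered}
\end{equation}
In particular $\cV\le V+1$.

\begin{lemma}\label{T:stopped}
For $k\le j\le n$ we have $\E|X_{j\vee\tau}|^2\lesssim V$. Moreover,
$\E\cV\lesssim V$ and $\Prob[\cA^c]\lesssim V/K^2$.
\end{lemma}

\begin{proof}
Let $j>\tau$, and let $D=g\,(h_j(z_j)-h_j(z_{j-1}))$ be the difference
quotient of $h_j$, so that $gF_j(z_{j-1})=gF_j(z_j)-1-D$.
Differentiating \eqref{E:step} gives $g_{j-1}=(j-1-h_j')/F_j+\xi_j'$.
Evaluating at $z_{j-1}$, we get the exact recursion
\begin{equation}\label{E:rec}
X_{j-1}=\alpha_jX_j
+\eta_{j-1}\frac{D-h_j'(z_{j-1})}{F_j(z_{j-1})}+Z,
\end{equation}
where $Z=\eta_{j-1}\xi_j'(z_{j-1})$ and
\[
\alpha_j=\frac{\eta_{j-1}F_j(z_j)}{\eta_jF_j(z_{j-1})}
=1+\frac{F_j(z_j)}{F_j(z_{j-1})}
\left[\frac{(1+D)(1+r_j)}j-\frac1j-v_j^0\right].
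\]
Since $D/j=q_j+O(v_j\sqrt{s_j})$, the estimates \eqref{E:s} and
\eqref{E:v} show that
\begin{equation}\label{E:alpha}
\alpha_j=1+q_j-v_j+O\bigl(v_j\sqrt{s_j}+s_j|X_j|\bigr),\qquad
|\alpha_j|^2\le1-4p_j+CKs_j .
\end{equation}

As $|gF_j(z_{j-1})|\asymp j$, the middle term of \eqref{E:rec} has
modulus at most
\[
\frac{C\eta_j}j\int\frac{d\chi_j(t)}{|t-z_j|^3}\le C\sqrt{v_jp_j}.
\]
For the last term, put $u_j=U_j(z_{j-1})$ and
$u_j'=\eta_{j-1}U_j'(z_{j-1})$. Both are conditionally centered, and
\eqref{E:cov} and its derivatives give $\E_j|u_j|^2\asymp v_j$ and
$\E_j|u_j'|^2\asymp p_j$. We have $Z=u_j'-u_jZ$ and $|Z|\le2$, so
$|Z|\le2|u_j'|+2\cdot\ind_{|u_j|>1/2}$. By \eqref{E:six},
\[
\E_j|Z|^2\lesssim p_j+v_j^2\lesssim v_j,\qquad
|\E_jZ|=|\E_ju_jZ|\lesssim\sqrt{v_jp_j}+v_j^{3/2}.
\]
The negative term in \eqref{E:alpha} absorbs the resulting drift,
because
\[
C|X_j|\bigl(\sqrt{v_jp_j}+v_j^{3/2}\bigr)
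\le(4p_j+v_j^2)|X_j|^2+C'v_j .
\]
We conclude that, for $j>\tau$,
\begin{equation}\label{E:two}
\begin{aligned}
\E_j|X_{j-1}|^2&\le(1+CKs_j)|X_j|^2+Cv_j,\\
|\E_jX_{j-1}-X_j|&\lesssim Kv_j+s_j|X_j|^2 .
\end{aligned}
\end{equation}

Let $A_j=\E|X_{j\vee\tau}|^2+K^{-1}|\E X_{j\vee\tau}|$. If
$\tau\ge j>k$, then $|X_\tau|\le2|X_\tau|^2/K$. Hence
$|\E X_j\ind_{j>\tau}|\lesssim KA_j$, and the last part of \eqref{E:v}
gives
\begin{equation}\label{E:Ev}
\E v_j\ind_{j>\tau}\le v_j^0+CKs_jA_j .
\end{equation}
Together with \eqref{E:two}, this yields
$A_{j-1}\le(1+CKs_j)A_j+Cv_j^0$. Since $A_n=0$ and $\sum Ks_j\le1$, we
get $A_j\lesssim V$ for all $j$. The other two assertions follow from
\eqref{E:Ev} and Chebyshev's inequality.
\end{proof}

\begin{lemma}\label{T:q}
We have $\E\sum_{j>\tau}|q_j-q_j^0|\lesssim\sqrt{1+V}/K$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{E:unstopped}
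\E|X_k|\lesssim\sqrt V .
\end{equation}
It suffices to prove $\Prob[|X_k|\ge t]\lesssim V/t^2$ for
$0<t\le2k$, since $|X_k|\le2k$. For $t\le3K$ this follows from
Lemma~\ref{T:stopped}. Otherwise, choose $z'=x+i\eta'$ above $z$ with
$K(z')=t/3$, and let $X'=\eta'(g_k-g_k^0)(z')$. For $f=g_k$ or
$f=g_k^0$, the inequality $|z-\lambda|\ge(\eta/\eta')|z'-\lambda|$
implies $\eta|f(z)-f(z')|\le\eta'|\Im f(z')|$. Therefore
$|X_k|\le2|X'|+2K(z')$, which is less than $t$ unless
$|X'|\ge K(z')/2$. Lemma~\ref{T:stopped} at $z'$ bounds the probability
of the latter by $CV(z')/t^2\le CV/t^2$.

Now apply \eqref{E:unstopped} with $j<n$ in place of $k$, at each point
of the circle $|w-z_j|=\eta_j/2$. At the center, the parameters
corresponding to $K$ and $V$ are $\eta_j|\Im g|\ge K$ and
$\log(j\eta_n/(n\eta_j))\le V$. By Harnack's inequality, on the circle
they are at least $\kappa/6$ and at most $V+\log6$, respectively.
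Cauchy's formula gives
\[
\eta_j^2\,\E|(g_j-g_j^0)'(z_j)|\lesssim\sqrt{1+V},
\]
and for $j=n$ the left side vanishes. We have
$q_j+1/j=-g_j'(z_j)/g_j(z_j)^2$, and likewise for $q_j^0$ and $g_j^0$.
Since $|(g_j^0)'(z_j)|\le|g|/\eta_j$, it follows that for $j>\tau$,
\[
|q_j-q_j^0|\lesssim s_j\bigl(\eta_j^2|(g_j-g_j^0)'(z_j)|+|X_j|\bigr).
\]
Take expectations and sum, using \eqref{E:s}.
\end{proof}

Recall that $u_j=U_j(z_{j-1})$, and put
\[
\cM=\sum_{j>\tau}u_j,\qquad\cQ=\sum_{j>\tau}q_j .
\]
The first is a sum of martingale differences. By \eqref{E:cov},
\eqref{E:six} and the Burkholder--Rosenthal inequality,
\begin{equation}\label{E:M}
\E|\cM|^2\asymp\E\cV,\qquad
\E(\Im\cM)^2\asymp\E\sum_{j>\tau}p_j,\qquad
\E|\cM|^4\lesssim\E\cV^2 .
\end{equation}

\begin{lemma}\label{T:expansion}
There is an event $\cG\subseteq\cA$ with $\Prob[\cG^c]\lesssim V/K^2$
on which
\begin{equation}\label{E:expansion}
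L_k(z)-L_k^0(z)=\cM+\Bigl(\frac12-\frac1\beta\Bigr)\cQ+\cR .
\end{equation}
Here $\cR$ is a random variable satisfying $\E|\cR|^2\lesssim V$ and
\[
\E|\cR|\lesssim\frac VK+\sqrt{\frac V{kK}}
+\sqrt{(1+V)\min\{K^{-1},\E\cV^2\}} .
\]
\end{lemma}

\begin{proof}
Let $f_j(w)=L_j(w)-j\log(w+h)$ and $R_j=f_j(z_j)$. By
\eqref{E:conserved}, $L_k(z)-L_k^0(z)=R_k-R_n$. Fix $j>\tau$. For
$0\le t\le1$ and $w=z_j-t/g$, let
\[
r(t)=\frac{w+h}{F_j(w)}-1
=r_j\frac{F_j(z_j)}{F_j(w)}+\frac{h_j(z_j)-h_j(w)}{F_j(w)} .
\]
Then $f_j'(w)=jg\,r(t)/(j-t)$, so \eqref{E:step} gives
\begin{equation}\label{E:R}
R_{j-1}-R_j=\xi_j(z_{j-1})+\log(1+r(1))
-\int_0^1\frac{j\,r(t)}{j-t}\,dt .
\end{equation}
We have $h_j(z_j)-h_j(w)=(tj/g)(q_j+O(v_j\sqrt{s_j}))$ and
$F_j(z_j)/F_j(w)=1+O(1/j+v_j)$. Since $j/(gF_j(z_j))=1+r_j$, it follows
that
\[
r(t)=r_j+tq_j+O(\delta_j),\qquad
\delta_j=|r_j|^2+\frac{|r_j|}j+v_j\sqrt{s_j}.
\]
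Also $|1+r(1)|\asymp1$, so $\log(1+r(1))=r(1)+O(|r(1)|^2)$. The terms
$r_j$ cancel in \eqref{E:R}, leaving
\begin{equation}\label{E:R2}
R_{j-1}-R_j=\xi_j(z_{j-1})+\tfrac12q_j+O(\delta_j).
\end{equation}

Let $\hat\xi_j=\log(1+u_j)$ if $|u_j|\le1/2$, and $\hat\xi_j=0$
otherwise. Then $|\hat\xi_j-u_j|\lesssim|u_j|^2$ and
$|\hat\xi_j-u_j+u_j^2/2|\lesssim|u_j|^3$. Since
$\E_ju_j^2=\gamma_jh_j'(z_{j-1})$,
\begin{equation}\label{E:Exi}
\E_j\hat\xi_j=-q_j/\beta+O\bigl(v_j\sqrt{s_j}+v_j^{3/2}\bigr).
\end{equation}
Let $\cG$ be the part of $\cA$ on which $|u_j|\le1/2$ for all $j>k$. By
\eqref{E:six} and the bound $v_j\le2/K$ for $j>\tau$,
\[
\Prob[\cG^c]\lesssim\Prob[\cA^c]+\E\sum_{j>\tau}v_j^3\lesssim V/K^2 .
\]
Let $\cR$ be the sum over $j>\tau$ of $\hat\xi_j-u_j-\E_j\hat\xi_j$ and
of the error terms in \eqref{E:R2} and \eqref{E:Exi}. Then
\eqref{E:expansion} holds on $\cG$.

To estimate $\cR$, put $\cS=\sum_{j>\tau}s_j|X_j|^2$ and
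$\cW=\sum_{j>\tau}v_j^2$. The martingale part of $\cR$ has second
moment $O(\E\cW)$. By the Cauchy--Schwarz inequality, the rest is
\[
O\bigl(\cS+\sqrt{\cS/k}+\sqrt{(1+\cV)\cW}\bigr).
\]
Both bounds on $\cR$ now follow from $\cS\le K$,
$\E\cS\lesssim V/K$, $\cW\lesssim\min\{K^{-1},\cV,\cV^2\}$,
$\cV\le V+1$ and $\E\cV\lesssim V$.
\end{proof}

\subsection{The upper bound}

\begin{lemma}\label{T:count}
If $z=x+i\eta$ and $K=K(z)\ge1/3$, then
\[
\Prob\bigl[|N(x)-N^0(x)|\ge3K\bigr]\lesssim V(z)/K^2 .
\]
\end{lemma}

\begin{proof}
Let $\Delta=L_k(z)-L_k^0(z)$. We claim that
$\Prob[|\Im\Delta|\ge K]\lesssim V/K^2$. The terms $\cM$ and $\cR$ in
\eqref{E:expansion} have second moments $O(V)$. If $V\le1$, then so
does $\cQ$, since $|\cQ|\le\cV\le2$. If $V>1$, we may assume that $K$
exceeds a large constant. By \eqref{E:sums}, on $\cA$ we have
\begin{equation}\label{E:ImQ}
|\Im\cQ|\le C+\sum_{j>\tau}|q_j-q_j^0| ,
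\end{equation}
and the claim follows from Lemma~\ref{T:q} and Markov's inequality.

For real $t$, the number $\psi=\arg(z-t)-\pi\ind_{t>x}$ lies in
$[-\pi/2,\pi/2]$, and $\eta/(z-t)=\sin\psi\cos\psi-i\sin^2\psi$.
Summing the inequality $|\psi-\sin\psi\cos\psi|\le\pi\sin^2\psi$ over
the eigenvalues of $T_E$ gives
\[
|\Im L_k(z)-\pi N(x)-\eta\Re g_k(z)|\le\pi\eta|\Im g_k(z)| .
\]
The same holds for $L_k^0$, $N^0$ and $g_k^0$. Hence
\[
\pi|N(x)-N^0(x)|\le|\Im\Delta|+|X_k|+\pi(2K+|X_k|),
\]
which is less than $3\pi K$ when $|\Im\Delta|<K$ and $|X_k|<K/2$.
\end{proof}

Suppose $x$ is not an atom of $\nu$, and let $V_*(x)$ be the value of
$V$ at the point above $x$ where $K=1/3$. For $1\le t\le k$, apply
Lemma~\ref{T:count} at the point where $K=t/3$. This gives
\[
\Prob\bigl[|N(x)-N^0(x)|\ge t\bigr]\lesssim V_*(x)/t^2 ,
\]
and for $t>k$ the probability is zero. Lemma~\ref{T:free}(c) shows that
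$e^{V_*}\lesssim1+J+M$. Therefore, almost everywhere on $\R$,
\begin{equation}\label{E:pointwise}
W\le2\E|N-N^0|\lesssim1+\sqrt{V_*}\lesssim\sqrt{\log(2+J+M)} .
\end{equation}
Where $N^0$ is an integer, the same tail bound gives
$\E|N-N^0|\lesssim V_*$. By parts (a) and (b) of Lemma~\ref{T:free},
\[
\int_{\R\setminus\Sigma}\E|N-N^0|\,dx\lesssim|\Sigma|,\qquad
\int_\Sigma\sqrt{\log(2+J)}\,dx\lesssim|\Sigma| .
\]
With \eqref{E:pointwise}, this proves the first inequality in
\eqref{E:goal}.

\subsection{The lower bound}

The martingale dominates the fluctuations in \eqref{E:expansion} in the
following two situations.

\begin{lemma}\label{T:anti}
Let $z\in\C_+$, $K=K(z)$ and $V=V(z)$.
\begin{enumerate}
\item[(a)] For every $\kappa>0$ there are $\eps_1,c>0$ such that if
$\widetilde K(z)\ge\kappa$ and $1/k\le V\le\eps_1$, then
$\Prob[|L_k(z)-\E L_k(z)|\ge c\sqrt V]\ge c$.
\item[(b)] There is an absolute constant $V_0$ such that if
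$K\ge V\ge V_0$ and $\log|1+a'(z)|\le V/2$, then
$\E|\Im L_k(z)-\E\Im L_k(z)|\gtrsim\sqrt V$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $Y$ is centered, $\E|Y|^2\gtrsim V$ and $\E|Y|^4\lesssim V^2$, then
the Paley--Zygmund inequality applied to $|Y-\zeta|^2$ gives
\begin{equation}\label{E:PZ}
\Prob\bigl[|Y-\zeta|\ge c\sqrt V\bigr]\ge c
\quad\text{for every }\zeta\in\C .
\end{equation}

(a) By \eqref{E:s} and \eqref{E:v},
\[
\Bigl|\cV-\sum_{j>\tau}v_j^0\Bigr|
\le\frac2\kappa\sum_{j>k}v_j^0|X_{j\vee\tau}| ,
\]
and the right side has $L^2$ norm $O(V^{3/2})$. Since
$\Prob[\cG^c]\lesssim V$, for small $\eps_1$ we get $\E\cV\gtrsim V$
and $\E\cV^2\lesssim V^2$. By \eqref{E:M}, the bound \eqref{E:PZ} holds
for $Y=\cM$. Since $kV\ge1$, we also have $\E|\cQ|+\E|\cR|\lesssim V$.
Thus $|L_k(z)-L_k^0(z)-\cM|\le c\sqrt V/2$ outside an event of
probability $O(\sqrt V)$. Taking $\eps_1$ small proves (a).

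(b) We have $\Prob[\cG^c]\lesssim1/V$. On $\cA$, \eqref{E:sums} and
\eqref{E:v} give
\[
2\sum_{j>\tau}p_j=\cV-\Re\cQ\ge\frac V2-C-\sum_{j>\tau}|q_j-q_j^0| .
\]
By Lemma~\ref{T:q} and \eqref{E:M}, $\E(\Im\cM)^2\gtrsim V$ for large
$V_0$. As $\cV\le V+1$, the bound \eqref{E:PZ} holds for $Y=\Im\cM$.
Finally, $\E|\cR|\lesssim1$, and $\E|\Im\cQ|\ind_{\cA}\lesssim1$ by
\eqref{E:ImQ}. So $|\Im(L_k(z)-L_k^0(z)-\cM)|\le c\sqrt V/2$ outside an
event of probability $O(V^{-1/2})$, which proves (b).
\end{proof}

Integration by parts gives
\begin{equation}\label{E:cauchy}
L_k(z)-\E L_k(z)=\int\frac{N(t)-\E N(t)}{t-z}\,dt .
\end{equation}
We use this first to show that
\begin{equation}\label{E:length}
|\Sigma|\lesssim\int_\R W\,dx .
\end{equation}
By Lemma~\ref{T:free}(b), there is an absolute constant $C_1$ such that
$J\le C_1$ on at least half of $\Sigma$. Take $\eps_0,\kappa$ from
Lemma~\ref{T:free}(d), then $\eps_1$ from Lemma~\ref{T:anti}(a), and
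let $\eps=\min\{\eps_0,\eps_1\}$.

Suppose $k\ge1/\eps$. Above each $x\in\Sigma$ with $J(x)\le C_1$ there
is a point with $V=\eps$, and Lemma~\ref{T:anti}(a) applies there. By
Fubini's theorem, \eqref{E:weak} and \eqref{E:cauchy},
\[
|\Sigma|\lesssim\E\Bigl|\Bigl\{x:\sup_{\eta>0}
|(L_k-\E L_k)(x+i\eta)|\ge c\sqrt\eps\Bigr\}\Bigr|
\lesssim\int_\R W\,dx .
\]

Suppose instead that $k<1/\eps$, and assume $\tr T=0$. In a uniformly
random orthonormal basis, the diagonal entries of $T$ are exchangeable,
sum to zero, have variance $\gamma_n\sigma^2$, and satisfy the analogue
of \eqref{E:six}. The sum $Y=\tr T_E$ of $k$ of them therefore
satisfies
\begin{equation}\label{E:trace}
\E Y^2=\frac{k\ell}{n-1}\gamma_n\sigma^2,\qquad
\E Y^4\lesssim k^4\gamma_n^2\sigma^4 .
\end{equation}
As $k$ is bounded, H\"older's inequality gives
$\int W\,dx\ge\E|Y|\gtrsim\sigma/\sqrt n$. Since
$\rho\le\sigma\sqrt n$, \eqref{E:width} gives
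$|\Sigma|\lesssim\sigma/\sqrt n$. This proves \eqref{E:length}.

It remains to recover the logarithmic weight. Let
$\Lambda=(\log(1+J))^*$. By Lemma~\ref{T:free}(b),
$\int\Lambda^2\lesssim\int\log^2(1+J)\lesssim|\Sigma|$. For a large
absolute constant $C_2$, let
\[
\Sigma'=\{x\in\Sigma:\log M(x)\ge C_2(1+\Lambda(x))\},
\]
with the null set where $\Lambda<\log(1+J)$ removed. Then
\begin{equation}\label{E:rest}
\int_{\Sigma\setminus\Sigma'}\sqrt{\log(2+M)}\,dx
\lesssim\int_\Sigma(1+\Lambda)\,dx\lesssim|\Sigma| .
\end{equation}
For $x\in\Sigma'$, choose $z$ above $x$ with $V=V(z)=\frac12\log M(x)$.
Lemma~\ref{T:free}(c) gives $K(z)\asymp e^V$, so Lemma~\ref{T:anti}(b)
applies if $C_2$ is large. Taking imaginary parts in \eqref{E:cauchy},
we obtain
\[
P_zW\gtrsim\sqrt V .
\]
On $\Sigma$ we have $M=\Im a\cdot|\Im g_k^0|$, and both factors are
boundary values of positive harmonic functions. By the Cauchy--Schwarz
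inequality,
\[
(P_z\sqrt M)^2\le\Im a(z)\,|\Im g_k^0(z)|\le e^VK(z)\lesssim e^{2V}.
\]
Now \eqref{E:pointwise} and Jensen's inequality give
\[
P_z(W^2)\lesssim1+\Lambda(x)+\log\bigl(1+P_z\sqrt M\bigr)\lesssim V .
\]
The Paley--Zygmund inequality for the probability measure $P_z$ shows
that $P_z\ind_{\{W>c\sqrt V\}}\ge c$. Hence for every $s>0$, the maximal
function of $\ind_{\{W>c's\}}$ is at least $c$ on the set
$\{x\in\Sigma':\sqrt{\log M(x)}>s\}$. This set therefore has measure
$O(|\{W>c's\}|)$. Integrating in $s$ gives
\[
\int_{\Sigma'}\sqrt{\log M}\,dx\lesssim\int_\R W\,dx .
\]
Together with \eqref{E:length} and \eqref{E:rest}, this completes the
proof of \eqref{E:goal}, and hence of \eqref{E:mean}.

\subsection{The tail estimate}

This part is a standard second order concentration argument; compare
\cite{GS}. Haar measure on $SO(n)$ or $SU(n)$, with the
Hilbert--Schmidt Riemannian metric, satisfies a logarithmic Sobolev
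inequality with constant $C/n$ \cite[Chapter 5]{Meckes}. (For $SO(2)$
this is the inequality on the circle.) By \cite{AS}, it follows that
\begin{equation}\label{E:AS}
\|f-\E f\|_p\lesssim\sqrt{p/n}\,\bigl\||\nabla f|\bigr\|_p
\end{equation}
for Lipschitz $f$ and $p\ge2$.

Let $E$ be spanned by the first $k$ columns of a Haar distributed
matrix $U$, let $f(U)=k\,d_1(\mu_E,\mu)$, and split $S=U^*TU$ into
blocks of sizes $k$ and $\ell$. The function $f$ is invariant under
right multiplication by block diagonal elements of the group. Along
$Ue^{tY}$, with $Y$ skew-adjoint and block off-diagonal, the derivative
of $S_{11}$ at $t=0$ is $S_{12}Y_{21}-Y_{12}S_{21}$. Its trace norm is
at most $2\Gamma\|Y\|_{HS}$, where $\Gamma=\|S_{12}\|_{HS}$. By
Lidskii's inequality, $|\nabla f|\le2\Gamma$ almost everywhere.

The function $\Gamma$ is $2\rho$-Lipschitz. Taking $\tr T=0$ and using
symmetry gives $\E\Gamma^2\le k\ell\sigma^2/(n-1)\le2m\sigma^2$.
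Applying \eqref{E:AS} to $\Gamma$ and then to $f$, we get
\[
\|f-\E f\|_p\lesssim\sigma\sqrt{pm/n}+\rho p/n .
\]
Markov's inequality, optimized in $p$, yields \eqref{E:tail}. \qed

\section{Proof of Corollary~\ref{T:cor}}\label{S:cor}

Part (a) follows from \eqref{E:mean} and \eqref{E:width}.

For (b), let $p=r/n$ and $q=1-p$. Then $F_n(w)=w(w-1)/(w-q)$ and
$\chi_n=pq\,\delta_q$. By \eqref{E:Imphi}, $\omega(\Sigma)$ is the
semicircle $w=q+Re^{i\psi}$, $0<\psi<\pi$, with $R^2=pq\ell/k$. In this
parametrization,
\[
x=\frac{kq+\ell p}n+\frac{2kR}n\cos\psi,\qquad
M(x)=\frac{n\ell p^2q^2\sin^2\psi}{k|w|^2|w-1|^2}.
\]
The ratios $|w|^2/(q^2+R^2)$ and $|w-1|^2/(p^2+R^2)$ lie between
$\frac12\sin^2\psi$ and $2$. Therefore
$M_*\sin^2\psi\lesssim M(x)\lesssim M_*/\sin^2\psi$, where
\[
M_*=\frac{nk\ell pq}{(qk+p\ell)(pk+q\ell)}\asymp\min\{k,\ell,r,n-r\}.
\]
The right side of \eqref{E:mean} is thus of order
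$(R/n)\sqrt{\log(2+M_*)}$, which proves (b).

The upper bound in (c) follows from (a). For the lower bound, fix a
small absolute constant $\delta>0$. If $\ell\ge\delta n$, use (b) with
$r=\lfloor n/2\rfloor$ and rescale. If $\ell<\delta n$, let $T$ have
eigenvalues $1/n,2/n,\dots,1$. Since $k\asymp n$ and $m\asymp\ell$, it
suffices to show that the integral in \eqref{E:mean} is
$\gtrsim\sqrt{\log(2+\ell)}$.

On the rectangle $\frac14\le\Re w\le\frac34$, $\frac1n\le\Im w\le1$,
comparison with an integral gives $|g_n(w)|\asymp|\Im g_n(w)|\asymp n$.
Suppose $\ell$ exceeds a large constant. Then $\Im\varphi_k$ is negative
on the bottom side and positive on the top side, and
$|\varphi_k(w)-w|\le1/12$ throughout. By \eqref{E:Imphi}, $\varphi_k$ is
real on a continuous curve joining the two vertical sides. Hence
$[\frac13,\frac23]\subseteq\Sigma$, and on this interval
$\sin\theta=|\Im g_n|/|g_n|\asymp1$, as required.

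For bounded $\ell$ we need only show $|\Sigma|\gtrsim1$. At a point of
$[\frac14,\frac34]$, the terms of $g_n$ other than that of the nearest
pole sum to $O(n)$. Each zero $t$ of $g_n$ in this interval is
therefore at distance $\gtrsim1/n$ from the poles, and
$\chi_n(\{t\})=n/|g_n'(t)|\gtrsim1/n$. Zeros and poles interlace, so
the set $I$ of real $u$ with $\int(t-u)^{-2}\,d\chi_n(t)>k/\ell$ has
measure $\gtrsim1$. By \eqref{E:Imphi},
$I\subseteq\Re\omega(\Sigma)$. Since
$\frac kn\Re\omega(x)=x+\Re a(x)$, Lemma~\ref{T:free}(b) gives
$\frac kn|I|\le2|\Sigma|$. \qed

\section{Discussion}\label{S:discussion}

The main theorem of \cite{MM11} states that
\begin{equation}\label{E:MM}
\E d_1(\mu_E,\mu)\lesssim
\frac{\sigma_k(T)^{4/7}\rho^{3/7}}{(kn)^{2/7}},
\end{equation}
with probability at most $C\exp[-cknt^2/\sigma_k(T)^2]$ of exceeding
this bound by $t$. Here $\sigma_k(T)\in[\rho,\rho\sqrt k]$ is the
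minimum, over real $\lambda$, of the Euclidean norm of the $k$ largest
singular values of $T-\lambda I$. In \cite{MM13} (see also
\cite[Theorem 16]{MM17}), stated for the complex case, these estimates
were improved to $\rho\,(kn)^{-1/3}$ and $C\exp[-cknt^2/\rho^2]$. We
know of no better bound on the mean in the literature that holds
uniformly in $T$, $k$ and $n$.

Corollary~\ref{T:cor}(c) shows that the correct exponent is $1/2$, and
identifies the logarithmic factor that accompanies it.
Theorem~\ref{T:main} also shows how much smaller the distance is for a
given operator. For example, if $T$ is a projection of rank one and
$k\le n/2$, then the distance is of order $1/(n\sqrt k)$, with no
logarithm, although $\rho$ and $\sigma_k(T)$ are both of order one.

As for the tails, $d_1(\mu_E,\mu)\le2\rho$, and for $t\le2\rho$ the
minimum in \eqref{E:tail} is at least $knt^2/(2\rho^2)$. So
\eqref{E:tail} contains the earlier estimates. By \eqref{E:trace}, its
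Gaussian scale $\ell\sigma^2/(kn^2)$ is the order of the variance of the
single statistic $\int x\,d\mu_E$. We do not claim a matching lower
bound for \eqref{E:tail}.

The subject began with the work of Chatterjee and Ledoux \cite{CL} on
random principal submatrices. Ng and Walters \cite{NW} carried their
method over to uniformly random real subspaces, obtaining a Kolmogorov
distance of order at most $k^{-1/2}\log k$. For the closely related
model $A+UBU^*$, concentration was studied by Kargin \cite{Kargin}, and
Bao, Erd\H{o}s and Schnelli \cite{BES17,BES20} obtained rates
$n^{-1+\eps}$ in the bulk and at regular edges, under assumptions on
the limiting spectral distributions. In Theorem~\ref{T:main} the
spectrum and the ratio $k/n$ are arbitrary, so $\Sigma$ may have many
components of very different sizes.

Several ingredients of the proof come from earlier work. The Dirichlet
description of one step of the flag is classical; see for instance
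\cite{Baryshnikov}. The description of $\Sigma$ through \eqref{E:Imphi}
and the bound behind \eqref{E:aprime} appear in
\cite{BB04,BB05,Huang}. Following a Cauchy transform along
characteristics up to a stopping time is the method used for Dyson
Brownian motion by Huang and Landon \cite{HL}. Dynamical approaches to
corners processes are developed in \cite{GH,HXX}. Estimating Wasserstein
distances through eigenvalue counting functions is surveyed in
\cite{MM17}.

Two further points allow us to dispense with regularity assumptions.
First, the drift in \eqref{E:rec} is controlled by the same quantity
$p_j$ that produces the contraction in \eqref{E:alpha}, so no
distinction between bulk and edge is needed. Second,
Lemma~\ref{T:free}(b) bounds by a multiple of $|\Sigma|$ the total
contribution of the gaps and of the points where the subordination
function is irregular. By \eqref{E:length}, an error of that size does
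not change the order of the answer.

\end{document}
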